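\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A One-Identity Proof of Ex-post Stability and Fairness in Renewable Energy Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewable power producers who pool their generation in a two-settlement market must divide a joint payoff. Khazaei and Zhao gave a closed-form division that, for every realization of generation, is budget balanced, individually rational, fair, free of exploitation and in the core. In their model, all coalitions keep their commitments and face the same prices, and the real-time selling price is at most the buying price. This paper proves their theorem, under the same assumptions, from one algebraic identity. The proof needs no lemma, no enumeration of sign patterns and no result from game theory or duality. For nonnegative commitments and generation, the identity also shows that these payoffs are exactly the competitive payoffs of an internal market whose price may have either sign.
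\end{abstract}

\section{Introduction}

A renewable power producer (RPP) sells power before it knows how much it will generate. It then has to buy any shortfall at one price, or sell any surplus at a price that is no higher. When several RPPs trade as one, their deviations partly cancel and less money is lost to this spread. A payoff allocation mechanism (PAM) decides who receives the savings. To hold the aggregation together, it should leave no group of RPPs better off alone, whatever the generation turns out to be.

Khazaei and Zhao \cite{KZ16} proposed settling every member's deviation at the real-time price faced by the aggregation. Their main result \cite[Theorem~1]{KZ16} states that this PAM has five stability and fairness properties in every realization. It assumes that the selling price does not exceed the buying price, and that a departing group keeps its commitments and faces unchanged prices.

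In this paper, we give a simpler proof of that theorem at full strength. We write the amount that a coalition gains by staying as \emph{a sum of two products of nonnegative factors}. This proves stability. For the grand coalition, each product has a zero factor, and this proves budget balance. The mechanism and the results are those of \cite{KZ16}; our contribution is the shorter argument.

Section~\ref{sec:related} reviews earlier proofs and the ideas on which ours draws. Section~\ref{sec:model} sets out the model. Section~\ref{sec:core} proves the main theorem and compares the proof with earlier ones. Section~\ref{sec:ce}, on which that proof does not depend, applies the identity to competitive equilibria. Section~\ref{sec:concl} concludes.

\section{Related Work on Proofs of Ex-post Stability}\label{sec:related}

The model in which an aggregator commits the sum of its members' commitments comes from \cite{NPV13}. Two proofs of core membership are given in \cite{KZ16}, one by cases and one through a market with transferable payoff \cite{OR94}. The market argument reappears in \cite{KZ18}. That paper also proves stability in expectation by treating a coalition as a single RPP, using the additivity of the PAM; our proof uses the same additivity.

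Closely related allocations are developed from cost causation principles in \cite{CBK18} and, for net metering, in \cite{CBKPV}. Settlement at the grand coalition's price is compared with five other rules in \cite{EK26}. In \cite{GNCA26}, a game of the same form is shown to have a nonempty core by the Bondareva--Shapley theorem.

The principle behind our proof is classical: a linear price that undervalues no coalition, and values the grand coalition exactly, yields a point in the core. Owen \cite{Owen75} obtains such prices from linear programming duality, and Kalkbrener \cite{Kalk05} uses supporting linear functionals to allocate risk capital. Writing a two-price objective as the minimum of two one-price objectives is also a known device; see, e.g., \cite{JTZ26}. Our identity can be read as a duality gap, and its vanishing as complementary slackness, but none of these results is invoked below.

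\section{Problem Formulation}\label{sec:model}

\subsection{Coalitions in a Two-Settlement Market}

Let $\mc{N}$ be a finite set of RPPs. RPP $i$ commits $c_i$ a day ahead at the price $p^f$ and later generates $x_i$. In real time, power is bought at $p^{r,b}$ and sold at $p^{r,s}$, where $p^{r,s}\le p^{r,b}$. The prices may be negative, and they may depend on the commitments and on the realization. We fix an arbitrary realization together with its prices, so every statement below holds \emph{ex post}.

For $\mc{T}\subseteq\mc{N}$, write $c_{\mc{T}}=\sum_{i\in\mc{T}}c_i$ and $x_{\mc{T}}=\sum_{i\in\mc{T}}x_i$. With $(y)_+=\max(y,0)$, the coalition $\mc{T}$ trading alone earns
\begin{equation}\label{eq:v}
v(\mc{T})=p^fc_{\mc{T}}-p^{r,b}(c_{\mc{T}}-x_{\mc{T}})_+ +p^{r,s}(x_{\mc{T}}-c_{\mc{T}})_+ .
\end{equation}
Thus the aggregator receives $v(\mc{N})$, and RPP $i$ would receive $v(\{i\})$ by itself.

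\subsection{Desired Properties of a Payoff Allocation}

A PAM pays $\mc{P}_i$ to RPP $i$. The five properties considered in \cite{KZ16} are:
\begin{enumerate}
\item \emph{Budget balance}: $\sum_{i\in\mc{N}}\mc{P}_i=v(\mc{N})$.
\item \emph{Individual rationality}: $\mc{P}_i\ge v(\{i\})$ for every $i$.
\item \emph{Fairness}: $\mc{P}_i-p^fc_i=\mc{P}_j-p^fc_j$ whenever $x_i-c_i=x_j-c_j$.
\item \emph{No-exploitation}: $\mc{P}_i=p^fc_i$ whenever $x_i=c_i$.
\item \emph{In the core}: $\sum_{i\in\mc{T}}\mc{P}_i\ge v(\mc{T})$ for every $\mc{T}\subseteq\mc{N}$.
\end{enumerate}

\section{Stability and Fairness from One Identity}\label{sec:core}

\subsection{The Payoff Allocation Mechanism}

Choose any $p^*\in[p^{r,s},p^{r,b}]$. The PAM of \cite{KZ16} is
\begin{equation}\label{eq:pam}
\mc{P}_i=p^fc_i+p\,(x_i-c_i),
\end{equation}
where
\begin{equation}\label{eq:p}
p=\begin{cases}
p^{r,b} & \text{if } x_{\mc{N}}<c_{\mc{N}},\\
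p^{*} & \text{if } x_{\mc{N}}=c_{\mc{N}},\\
p^{r,s} & \text{if } x_{\mc{N}}>c_{\mc{N}}.
\end{cases}
\end{equation}
Intuitively, the aggregator offers every coalition the market's own terms \eqref{eq:v}, with both real-time prices moved to $p$. Buying becomes no dearer and selling pays no less, so no coalition loses. The offer costs the aggregator nothing, because the price at which it actually trades has not moved.

\subsection{The PAM Has All Five Properties}

\begin{theorem}[Khazaei and Zhao]\label{thm:main}
Let $p^{r,s}\le p^*\le p^{r,b}$. For all commitments and every realization, the PAM \eqref{eq:pam}--\eqref{eq:p} has properties 1)--5).
\end{theorem}

\begin{IEEEproof}
Sum \eqref{eq:pam} over $\mc{T}$ and subtract \eqref{eq:v}. Since $y=(y)_+-(-y)_+$, this gives
\begin{align}
\sum_{i\in\mc{T}}\mc{P}_i-v(\mc{T})
={}&(p^{r,b}-p)\,(c_{\mc{T}}-x_{\mc{T}})_+\nonumber\\
&+(p-p^{r,s})\,(x_{\mc{T}}-c_{\mc{T}})_+ .\label{eq:id}
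\end{align}
All four factors are nonnegative, which proves 5) and, with $\mc{T}=\{i\}$, 2). For $\mc{T}=\mc{N}$, \eqref{eq:p} says that in each product the first factor is zero whenever the second is not, which proves 1). Finally, $\mc{P}_i-p^fc_i=p\,(x_i-c_i)$ with the same $p$ for all $i$, which proves 3) and 4).
\end{IEEEproof}

\subsection{Comparison with Earlier Arguments}

We make the following comparisons.
\begin{itemize}
\item \emph{The proof by cases} in \cite{KZ16} splits each coalition into members with surpluses and members with shortfalls. It then compares three expressions for the allocated payoff with two for $v(\mc{T})$, which makes six sign patterns. Budget balance is left as a separate check. Identity \eqref{eq:id} replaces all of these steps, and it gives each coalition's exact gain. It also explains why the cases are unnecessary: the inequalities in 5) hold for \emph{every} $p\in[p^{r,s},p^{r,b}]$, and the sign of $x_{\mc{N}}-c_{\mc{N}}$ matters only for the budget.

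\item \emph{The market proof} in \cite{KZ16,KZ18} identifies $v$ with a market game, computes the equilibria of that market, and cites the theorem that competitive payoffs lie in the core. As formulated in \cite{KZ16}, it takes the production functions to be nondecreasing, which requires $p^{r,s}\ge0$. The proof above needs neither these steps nor this restriction.

\item \emph{The balancedness proof} in \cite{GNCA26} establishes superadditivity by sign cases and then verifies the Bondareva--Shapley condition. It shows that a core allocation exists without showing that \eqref{eq:pam} is one.

\item \emph{The general pricing arguments} of \cite{Owen75,Kalk05} are the closest in spirit. To apply them, one represents \eqref{eq:v} by a linear program or as a minimum of linear functions, checks that \eqref{eq:p} is an optimal price for $\mc{N}$, and then runs the general argument. Here a single subtraction does all three jobs. The gain over this route is directness, as the underlying principle is the same.
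\end{itemize}

\section{Deriving the Competitive Equilibrium from the Same Identity}\label{sec:ce}

We now recover the equilibrium interpretation of the PAM in \cite[Theorem~3]{KZ16}.

\subsection{The Internal Market}

Suppose that the RPPs trade their realized power among themselves at a price $q$, and that each then settles with the real-time market alone. If RPP $i$ ends up holding $z\ge0$, it earns
\begin{align*}
U_i(q,z)={}&p^fc_i-p^{r,b}(c_i-z)_+\\
&+p^{r,s}(z-c_i)_+-q\,(z-x_i).
\end{align*}
A \emph{competitive equilibrium} consists of a price $q\in\mathbb{R}$ and holdings $z_i\ge0$ with $\sum_i z_i=x_{\mc{N}}$, such that each $z_i$ maximizes $U_i(q,\cdot)$ on $[0,\infty)$. The values $U_i(q,z_i)$ are its \emph{competitive payoffs}. We allow $q<0$ in order to cover $p^{r,s}<0$. The proof below shows that $q\ge p^{r,s}$, so for $p^{r,s}\ge0$ the equilibria are the same as with the nonnegative prices used in \cite{KZ16}.

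\subsection{Competitive Payoffs}

\begin{theorem}\label{thm:ce}
Let $p^{r,s}\le p^{r,b}$, and let $c_i,x_i\ge0$ for all $i$. With real prices $q$ allowed, the competitive payoff vectors are exactly those given by \eqref{eq:pam}--\eqref{eq:p} with $p^*\in[p^{r,s},p^{r,b}]$. In particular, an equilibrium exists.
\end{theorem}

\begin{IEEEproof}
The substitution that gave \eqref{eq:id} also gives
\begin{align*}
U_i(q,z)&=p^fc_i+q\,(x_i-c_i)-L_i(q,z),\quad\text{where}\\
L_i(q,z)&=(p^{r,b}-q)(c_i-z)_+ +(q-p^{r,s})(z-c_i)_+ .
\end{align*}
For $q\in[p^{r,s},p^{r,b}]$, both terms of $L_i$ are nonnegative and vanish at $z=c_i$. At such a price, $z$ is therefore optimal exactly when both terms vanish, and the optimal value is $p^fc_i+q(x_i-c_i)$.

Given $p^*$, take $q=p$. Put $z_i=c_ix_{\mc{N}}/c_{\mc{N}}$ if $c_{\mc{N}}>0$, and $z_i=x_i$ otherwise. These holdings are nonnegative and sum to $x_{\mc{N}}$. Moreover, $z_i<c_i$ only if $x_{\mc{N}}<c_{\mc{N}}$, and $z_i>c_i$ only if $x_{\mc{N}}>c_{\mc{N}}$. Hence $L_i(p,z_i)=0$ by \eqref{eq:p}, and we have an equilibrium with payoffs \eqref{eq:pam}.

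Conversely, take any equilibrium, and first suppose that $q\in[p^{r,s},p^{r,b}]$. If $x_{\mc{N}}<c_{\mc{N}}$, then some $z_i<c_i$, so $L_i(q,z_i)=0$ forces $q=p^{r,b}$. If $x_{\mc{N}}>c_{\mc{N}}$, then some $z_i>c_i$, which forces $q=p^{r,s}$. Thus $q$ is the price \eqref{eq:p} with $p^*=q$, and the payoffs are \eqref{eq:pam}.

A price $q<p^{r,s}$ is impossible, since $U_i(q,\cdot)$ is then unbounded above. If $q>p^{r,b}$, each $U_i(q,\cdot)$ is strictly decreasing, so all $z_i$, and hence all $x_i$, are zero. The payoffs are then $(p^f-p^{r,b})c_i$, which agree with \eqref{eq:pam}--\eqref{eq:p} for $p^*=p^{r,b}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have proved the main theorem of Khazaei and Zhao, under its original assumptions, from one formula for a coalition's gain. The formula is nonnegative for every coalition and zero for the grand coalition, which gives stability and budget balance together. For nonnegative commitments and generation, it also identifies the allocated payoffs with the competitive payoffs of an internal market with a real-valued price.

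\end{document}
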